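# Uniformly Smooth Banach Spaces in Which No Renorming Improves the Descent Estimate for Products of Resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how little a product of $m$ resolvents of generalized mixed equilibrium problems, with common solution $0$, can shorten a unit vector while reversing its direction. In Hilbert spaces and in $L^t$, $1<t<\infty$, the loss is at least of order $1/m$. In a uniformly convex, $p$-uniformly smooth space, an elementary estimate gives only the order $m^{1-q}$, where $1/p+1/q=1$. For each $1<p<2$ we construct such a space in which a loss of $O(m^{1-q})$ occurs in every equivalent smooth and strictly convex norm. Thus the elementary exponent is sharp even if the norm may be chosen freely. As applications, we find the worst-case dependence on $m$ of the number of large steps of the cyclic resolvent method, and we prove a lower bound for a hybrid scheme of Shehu.

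## 1. Introduction

Throughout, $E$ denotes a reflexive real Banach space. We call a norm on $E$ *admissible* if it is smooth and strictly convex. The normalized duality mapping $J$ of such a norm is single valued, and we put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2. \tag{1.1}$$

This is the case $g=\|\cdot\|^2$ of the Bregman distance $D_g(x,y)=g(x)-g(y)-\langle x-y,\nabla g(y)\rangle$.

The data of a *generalized mixed equilibrium problem* on a nonempty closed convex set $C\subset E$ are:

- a continuous monotone mapping $A:C\to E^*$;
- a lower semicontinuous convex function $\varphi:C\to\mathbb R$;
- a monotone bifunction $F$ on $C\times C$ which vanishes on the diagonal, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second.

Its *resolvent* $T$ with parameter $\mu>0$ sends $x\in E$ to the unique $z\in C$ such that

$$F(z,y)+\langle y-z,Az\rangle+\varphi(y)-\varphi(z)+\frac1\mu\langle y-z,Jz-Jx\rangle\ge0,\quad\forall y\in C. \tag{1.2}$$

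The solutions of the problem are the fixed points of $T$. Every solution $x^*$ satisfies

$$\phi(Tx,x)\le\phi(x^*,x)-\phi(x^*,Tx),\quad\forall x\in E \tag{1.3}$$

(see [1, Lemmas 2.11 and 2.12] and [2, 3]).

In [1], Shehu extended the $f$-projection method of Li et al. [4] to two countable families of weak relatively nonexpansive mappings and a system of $m$ such problems. The system enters through the product $\theta=T_m\cdots T_1$ of its resolvents. When both families consist of the identity, $f=0$, and the parameters are constant, the scheme starts from $x_0\in C_0=C$ and reads

$$C_{n+1}=\{w\in C_n:\phi(w,\theta x_n)\le\phi(w,x_n)\},\qquad x_{n+1}=\Pi_{C_{n+1}}x_0, \tag{1.4}$$

where $\Pi_Sx$ minimizes $\phi(\cdot,x)$ over $S$. Formula (3.26) of [1] is the inequality

$$\phi(\theta y,y)\le K_m\bigl(\phi(x^*,y)-\phi(x^*,\theta y)\bigr) \tag{1.5}$$

with $K_m=1$, for a common solution $x^*$. In the Euclidean plane, however, the best constant is $K_m=m$. This value follows from (1.3) and the Cauchy–Schwarz inequality, and projections onto lines at equal small angles approach it. For fixed $m$, the step in [1] is repaired by applying (1.3) to each factor. For a quantitative theorem one needs to know how far a long product can move a point while decreasing $\phi$ only slightly.

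*Definition 1.1.* The *reversal loss* $\ell_m$ of an admissible norm is the infimum of $1-\lambda$ over all $\lambda\in[0,1]$ such that $\theta e=-\lambda e$ for some unit vector $e$ and some product $\theta$ of $m$ resolvents with common solution $0$.

Any constant in (1.5) satisfies $K_m\ge1/\ell_m$. In a Hilbert space of dimension at least two, $\ell_m=1-\cos^m(\pi/m)\sim\pi^2/(2m)$ for $m\ge2$.

Products of Bregman projections were studied by Reich [5]. Xu and Roach [6] and Alber [7] estimated $\phi$ by the moduli of the norm. In a uniformly convex, $p$-uniformly smooth space, these estimates give $\ell_m\ge cm^{1-q}$ with $1/p+1/q=1$ (Theorem 3.1). Kindermann [8] showed that estimates through the moduli can be wasteful for Bregman distances in Lebesgue spaces. This happens here too: the Mazur map gives $\ell_m\ge c_t/m$ in every $L^t$, $1<t<\infty$ (Remark 3.4). One might therefore expect that a suitable renorming always restores the order $1/m$.

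Recently, expanders of large girth were used in [9] to construct a superreflexive space whose sphere does not embed uniformly into Hilbert space; see [10, 11] for the background. This is the closest construction known to us. It shows that the Mazur map argument is not always available, but its nonembedding statement does not determine $\ell_m$.

The purpose of this paper is to show that the exponent $1-q$ is optimal, even after renorming. For each $1<p<2$ we construct a uniformly convex, $p$-uniformly smooth space in which $\ell_m=O(m^{1-q})$ for every equivalent admissible norm. The implied constant and the extremal systems depend on the norm.

The proof first constructs a uniformly bounded representation of a free product of circles, and then transfers it to finite groups. The change-of-root arguments follow ideas of Pytlik and Szwarc [12]; see also [13] for free products. The passage from local to global smoothness adapts arguments of Kalton [14] and Pisier [15].

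## 2. Preliminaries

A norm is *$p$-uniformly smooth* if its modulus of smoothness is $O(t^p)$. For a function $u$ on a vector space we write

$$\Delta_hu(x)=\tfrac12\bigl(u(x+h)+u(x-h)\bigr)-u(x).$$

A norm is $p$-uniformly smooth whenever, for some $K$,

$$\Delta_h\|\cdot\|^p(x)\le K\|h\|^p,\quad\forall x,h. \tag{2.1}$$

**Lemma 2.1** (Alber [7]; see [1, Lemma 4.1]). *If $E$ is uniformly convex and $p$-uniformly smooth, $1<p\le2$, then on each bounded set $\phi(x,y)\le K\|x-y\|^p$ for some $K$.*

**Lemma 2.2** (Aoki and Rolewicz; see [16]). *Let $Q$ be a quasi-norm with $Q(x+y)\le L(Q(x)+Q(y))$. There is $\alpha\in(0,1]$, depending only on $L$, such that $Q(\sum y_i)^\alpha\le4\sum Q(y_i)^\alpha$ for all finite sums.*

**Lemma 2.3** (after John and Zizler [17]). *A Banach space satisfying (2.1), with $1<p\le2$, has an equivalent norm which is uniformly convex and $p$-uniformly smooth.*

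*Proof.* The space is superreflexive, so it has an equivalent uniformly convex norm $|\cdot|$ by [18]. Put $u_j(x)=\inf_y(|y|^p+j\|x-y\|^p)$. Then $\Delta_hu_j\le jK\|h\|^p$, and $u_j\to|\cdot|^p$ uniformly on bounded sets. Hence $u=\sum_{j\ge1}2^{-j}u_j$ is the $p$th power of an equivalent norm satisfying (2.1).

Suppose that $\Delta_{h_n}u(x_n)\to0$ along bounded sequences. The same then holds for each $u_j$, and therefore for $|\cdot|^p$. This forces $h_n\to0$. $\square$

Let $s>2$ and $r=s/(s-1)$. We call a seminorm *$s$-Clarkson* if

$$\Bigl(\frac{\|x+y\|^s+\|x-y\|^s}{2}\Bigr)^{1/s}\le\bigl(\|x\|^r+\|y\|^r\bigr)^{1/r}. \tag{2.2}$$

An $s$-Clarkson norm is uniformly convex and satisfies $\Delta_h\|\cdot\|^r\le\|h\|^r$. Hilbert norms are $s$-Clarkson. The property passes to subspaces and quotients, and by Minkowski's inequality to $\ell_s$-sums and to $L_s(\nu;Y)$.

It also holds in a complex interpolation space $[Z_0,Z_1]_{2/s}$ if $Z_1$ is a Hilbert space. Indeed, $(x,y)\mapsto(x+y,x-y)$ has norm at most $1$ from $\ell_1^2(Z_0)$ to $\ell_\infty^2(Z_0)$, and norm $\sqrt2$ on $\ell_2^2(Z_1)$. We use only the interpolation theorem for operators and the standard formula for interpolating $\ell_t$-sums [19].

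Let $\mathbb F_d$ be the free group on $a_1,\dots,a_d$, with its left-invariant word metric. The next lemma is the source of the exponent.

**Lemma 2.4.** *For $q>2$ there is $B=B(q)\ge1$ with the following property. Let $(q+2)/2\le s\le q$ and $m\ge4$. Then some $\mathbb F_d$ acts on a complex $s$-Clarkson Banach space $Y$ by linear operators of norm at most $B$, and some unit vector $\xi\in Y$ satisfies*

$$a_i^m\xi=-\xi\quad(1\le i\le d),\qquad\Bigl\|\xi-\frac1d\sum_{i=1}^da_i\xi\Bigr\|\le Bm^{-s}. \tag{2.3}$$

*Proof.* Put $r=s/(s-1)$. The constants implied by $\lesssim$ depend only on $q$.

*Step 1: a flat substitute for the cosine.* Fix $3/2<\sigma<(q+1)/2$, and let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $\mathcal H$ be the Hilbert space of complex functions in the Sobolev space $H^\sigma(\mathbb T)$ with $u(t+\pi)=-u(t)$. Its norm is translation invariant and dominates a multiple of the $C^1$ norm.

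Choose a smooth even real function $\chi\in\mathcal H$ with $|\chi|\le1$ and $\chi=1$ on $[-\pi/4,\pi/4]$. Set

$$\tau(t)=|\sin t|,\qquad\kappa(t)=\chi(t)\bigl(1-\tau(t)^s\bigr).$$

The coefficient of $e^{2int}$ in $\tau^s$ is

$$\frac{(-1)^n2^{-s}\,\Gamma(s+1)}{\Gamma(s/2+n+1)\,\Gamma(s/2-n+1)}=O(|n|^{-s-1}),$$

uniformly in our range of $s$. Hence $\|\kappa\|_{H^{\sigma+1}}\lesssim1$, and so $\|\kappa-\kappa(\cdot-t)\|_{\mathcal H}\lesssim|t|$. With $\psi_t=\kappa-\kappa(t)\kappa(\cdot-t)$, we obtain

$$|u(t)-\kappa(t)u(0)|\lesssim\tau(t)\|u\|_{\mathcal H},\qquad\|\psi_t\|_{\mathcal H}\lesssim\tau(t). \tag{2.4}$$

Both estimates are immediate for $|t|\le\pi/2$, and both are unchanged when $t$ is replaced by $t+\pi$.

We have $\psi_t(t)=0$ and $\psi_t(0)=1-\kappa(t)^2\lesssim\tau(t)^s$. Put $\psi_t^1=\psi_t(0)\sin(t-\cdot)/\sin t$ and $\psi_t^0=\psi_t-\psi_t^1$, taking both to be zero if $\sin t=0$. Then

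$$\psi_t^0(0)=\psi_t^0(t)=0,\qquad\|\psi_t^0\|_{\mathcal H}\lesssim\tau(t),\qquad\|\psi_t^1\|_{\mathcal H}\lesssim\tau(t)^{s-1}. \tag{2.5}$$

*Step 2: a sequence space on a tree of circles.* Let $\mathbb G$ be the free product of $d$ copies $\mathbb T_i=\{b_i(t):t\in\mathbb T\}$ of $\mathbb T$. Call the cosets $v\mathbb T_i$ *blocks*. Joining each element of $\mathbb G$ to the blocks containing it produces a tree. The path between two elements has the form

$$\gamma=(v_0,W_1,v_1,\dots,W_l,v_l),\qquad v_k=v_{k-1}b_{i_k}(t_k),\quad W_k=v_{k-1}\mathbb T_{i_k}.$$

The parametrization $t\mapsto vb_i(t)$ transports $\mathcal H$ to a space $\mathcal H_W$ of functions on $W=v\mathbb T_i$, independently of $v\in W$. For a family $u=(u_W)$ with $u_W\in\mathcal H_W$, define

$$(L_\gamma u)_k=\frac{u_{W_k}(v_k)-\kappa(t_k)u_{W_k}(v_{k-1})}{\tau(t_k)},\qquad1\le k\le l.$$

If the denominator vanishes, so does the numerator, and we take the quotient to be $0$. Let $Z_0$ and $Z_1$ be the Banach spaces with norms

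$$\|u\|_{Z_0}=\sup_W\|u_W\|+\sup_\gamma\|L_\gamma u\|_1,\qquad\|u\|_{Z_1}^2=\sum_W\|u_W\|^2.$$

The space $Z=[Z_0,Z_1]_{2/s}$ is $s$-Clarkson, and left translations act isometrically on it. By (2.4) and interpolation between the exponents $1$ and $2$, every finitely supported $u$ satisfies

$$\|L_\gamma u\|_r\lesssim\|u\|_Z\lesssim\Bigl(\sum_W\|u_W\|^r\Bigr)^{1/r}. \tag{2.6}$$

Now suppose that $u$ is supported on the blocks of $\gamma$, and that $u_{W_k}(v_{k-1})=u_{W_k}(v_k)=0$ for all $k$. Another path $\gamma'$ meets $\gamma$ in a subpath, if at all. In all but at most two common blocks, the two paths therefore use the same pair of elements. Thus $L_{\gamma'}u$ has at most two nonzero entries, and $\|u\|_{Z_0}\lesssim\max_k\|u_{W_k}\|$. Interpolation between the exponents $\infty$ and $2$ gives, for such $u$,

$$\|u\|_Z\lesssim\Bigl(\sum_k\|u_{W_k}\|^s\Bigr)^{1/s}. \tag{2.7}$$

*Step 3: change of root.* Let $o\in\mathbb G$ and $h:\mathbb G\to\mathbb C$. If $v$ is the element of the block $W=v\mathbb T_i$ nearest to $o$, put

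$$(R_oh)_W(vb_i(t))=h(vb_i(t))-\kappa(t)h(v).$$

Let $Y_0$ consist of all $h$ such that $h|_W\in\mathcal H_W$ for every $W$ and $R_oh$ is finitely supported. This space does not depend on $o$, because $R_oh$ and $R_{o'}h$ agree outside the blocks on the path from $o$ to $o'$. Since $h(o)$ and $R_oh$ determine $h$, the formula

$$\|h\|_o=\bigl(|h(o)|^s+\|R_oh\|_Z^s\bigr)^{1/s}$$

defines an $s$-Clarkson norm on $Y_0$. We claim that $\|h\|_{o'}\lesssim\|h\|_o$.

Assume that $\|h\|_o\le1$, and let $\gamma$ be the path from $v_0=o$ to $v_l=o'$. Write $h_k=h(v_k)$, $\tau_k=\tau(t_k)$ and $w=L_\gamma R_oh$. Then $\|w\|_r\lesssim1$ by (2.6), and

$$h_k=\kappa(t_k)h_{k-1}+\tau_kw_k.$$

Since $|\kappa(t_k)|\le1-\tau_k^s$ and $(s-1)r=s$, convexity of the $r$th power gives

$$|h_k|^r\le(1-\tau_k^s)|h_{k-1}|^r+|w_k|^r.$$

Summation yields the first two of the following estimates, and they imply the third:

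$$\max_k|h_k|\lesssim1,\qquad\sum_k\tau_k^s|h_{k-1}|^r\lesssim1,\qquad\sum_k\tau_k^s|h_{k-1}|^s\lesssim1. \tag{2.8}$$

On $W_k$, parametrized from $v_{k-1}$, the difference $R_{o'}h-R_oh$ equals

$$h_{k-1}\kappa-h_k\kappa(\cdot-t_k)=h_{k-1}\psi_{t_k}^0+h_{k-1}\psi_{t_k}^1-\tau_kw_k\kappa(\cdot-t_k).$$

The family formed by the first terms has $Z$-norm $\lesssim1$ by (2.5), (2.7) and (2.8). For the second terms, use (2.5), (2.6), (2.8) and $(s-1)r=s$. For the third terms, use (2.6) and $\|w\|_r\lesssim1$. As $|h(o')|\lesssim1$, the claim follows.

*Step 4: the vector.* Let $Y$ be the completion of $Y_0$ in the norm rooted at the identity $1$. The translate $gh=h(g^{-1}\cdot)$ has norm $\|h\|_{g^{-1}}$, so $\mathbb G$ acts on $Y$ by operators of norm $\lesssim1$. On reduced words define

$$\xi\bigl(b_{i_1}(t_1)\cdots b_{i_l}(t_l)\bigr)=\kappa(t_1)\cdots\kappa(t_l).$$

Then $\xi(1)=1$ and $R_1\xi=0$, so $\|\xi\|=1$.

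The function $b_i(t)\xi-\kappa(t)\xi$ vanishes at $1$. Its image under $R_1$ is supported on the single block $\mathbb T_i$, where it equals $\kappa(\cdot-t)-\kappa(t)\kappa$. Taking $t=\pi$ gives $b_i(\pi)\xi=-\xi$. Also, by (2.6),

$$\Bigl\|\frac1d\sum_ib_i(t)\xi-\kappa(t)\xi\Bigr\|\lesssim d^{-1/s}.$$

Let $a_i$ act as $b_i(\pi/m)$, and take $d\ge m^{s^2}$. Since $1-\kappa(\pi/m)=\sin^s(\pi/m)$, we obtain (2.3). $\square$

We next replace the norm of $Y$ by a seminorm of finite range. For a finitely supported $x:\mathbb F_d\to\mathbb R$, write $x\xi=\sum_vx(v)\,v\xi$ and $gx=x(g^{-1}\cdot)$. The indicator of a point $v$ is denoted by $\delta_v$.

**Lemma 2.5.** *In the setting of Lemma 2.4, let $\varepsilon>0$ and let $\mathcal X$ be a finite set of finitely supported real functions on $\mathbb F_d$. For every sufficiently large $n$ there are an $s$-Clarkson seminorm $N$ on the finitely supported real functions and a number $\Lambda$ such that*

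- (a) *$N(gx)\le4B\,N(x)$ for all $g$ and $x$;*
- (b) *$N(x+y)^s=N(x)^s+N(y)^s$ if the supports of $x$ and $y$ are at distance at least $2n$;*
- (c) *$N(x)\le\Lambda\|x\|_s$ for all $x$;*
- (d) *$N(\delta_1)\ge1/2$, and $N(x)\le\|x\xi\|+\varepsilon$ for $x\in\mathcal X$.*

*Proof.* For an end $\omega$ of the Cayley tree of $\mathbb F_d$, let $P_\omega v$ be the neighbour of $v$ in the direction of $\omega$. Define $Y$-valued polynomials by

$$(U_\omega x)(w)(z)=\sum_{k\ge0}z^k\sum_{P_\omega^kv=w}x(v)\,v\xi,\qquad w\in\mathbb F_d.$$

Fix $\omega$. The rays from the support of $x$ towards $\omega$ all pass through some vertex $w_0$. At $P_\omega^jw_0$, the polynomial equals $z^j\sum_vz^{\operatorname{dist}(v,w_0)}x(v)\,v\xi$. Only finitely many other vertices contribute. Therefore

$$\lim_{\rho\uparrow1}\,(1-\rho^s)\sum_w\|(U_\omega x)(w)(\rho)\|^s=\|x\xi\|^s. \tag{2.9}$$

For $x=\delta_1$, the expression under the limit equals $1$ for every $\rho\in(0,1)$.

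Given $\rho$, choose a connected open neighbourhood $\mathcal O\subset\mathbb C$ of $[0,\rho]$, relatively compact in the unit disc, on which $|1-z^2|\le3(1-|z|)$. Let $\nu$ be the sum of a mass $1-\rho^s$ at $\rho$ and $\eta$ times area measure on $\mathcal O$, where $\eta>0$. Let $\mathcal B$ be the closed subspace of holomorphic functions in $L_s(\nu;Y)$.

Taking $\rho$ close to $1$ and then $\eta$ small, we obtain from (2.9) that, in $\ell_s(\mathbb F_d;\mathcal B)$,

$$\|U_\omega\delta_1\|\ge1,\qquad\|U_\omega x\|\le\|x\xi\|+\varepsilon\quad(x\in\mathcal X).$$

Let $\mathcal B_n\subset\mathcal B$ be the closed subspace of functions vanishing to order at least $n$ at $0$. Define the $s$-Clarkson seminorm

$$N(x)=N_\omega(x)=\operatorname{dist}\bigl(U_\omega x,\ell_s(\mathbb F_d;\mathcal B_n)\bigr)=\Bigl(\sum_w\operatorname{dist}\bigl((U_\omega x)(w),\mathcal B_n\bigr)^s\Bigr)^{1/s}.$$

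Modulo $\mathcal B_n$, the polynomial $(U_\omega x)(w)$ involves only the values of $x$ at distance less than $n$ from $w$. Its quotient norm is at most a constant times the sum of their moduli. This proves (b) and (c).

The subspaces $\ell_s(\mathbb F_d;\mathcal B_n)$ decrease, and their intersection is $\{0\}$ by the identity theorem. The ambient space is reflexive, so weak compactness gives $N(\delta_1)\to\|U_\omega\delta_1\|$ as $n\to\infty$. This proves (d).

For (a), let $\omega'$ be another end, and define $N_{\omega'}$ with the same $\mathcal B$ and $n$. Let $(w_j)_{j\in\mathbb Z}$ be the line from $\omega'$ to $\omega$. Off this line, $U_\omega x$ and $U_{\omega'}x$ agree. Let $c_j$ be the sum of $z^{\operatorname{dist}(v,w_j)}x(v)\,v\xi$ over all $v$ whose nearest point on the line is $w_j$. The values of $U_\omega x$ and $U_{\omega'}x$ at $w_j$ are

$$U_j=\sum_{k\ge0}z^kc_{j-k},\qquad U_j'=\sum_{k\ge0}z^kc_{j+k}.$$

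Since $c_j=U_j-zU_{j-1}$, we have

$$U_j'=-zU_{j-1}+(1-z^2)\sum_{k\ge0}z^kU_{j+k}.$$

For each $z\in\mathcal O$, the moduli of these coefficients sum to at most $4$. Thus $U_{\omega'}x$ is the image of $U_\omega x$ under an operator of norm at most $4$ on $\ell_s(\mathbb F_d;\mathcal B)$ which preserves $\ell_s(\mathbb F_d;\mathcal B_n)$. Hence $N_{\omega'}\le4N_\omega$, and by symmetry $N_\omega\le4N_{\omega'}$.

Finally, $(U_{g\omega}gx)(gw)=g(U_\omega x)(w)$ gives $N_{g\omega}(gx)\le BN_\omega(x)$. This proves (a). $\square$

In the last lemma, it is essential that $K$ does not depend on $r$.

**Lemma 2.6.** *Let $1<p<r\le2$ and $L\ge1$. There are $K=K(p,L)$ and an integer $k=k(p,r,L)$ with the following property. Let $Q\ge0$ be an absolutely homogeneous function on a finite-dimensional real space $V$. Suppose that for every set of at most $k$ vectors there is a norm $|\cdot|$ on $V$ such that $\Delta_h|\cdot|^r\le|h|^r$ everywhere and $L^{-1}Q\le|\cdot|\le LQ$ on that set. Then $V$ has a norm satisfying (2.1) and $K^{-1}Q\le\|\cdot\|\le KQ$.*

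*Proof. Step 1: convexity.* If $k\ge3$, then $Q$ is a quasi-norm with constant $L^2$. Put

$$t_j=\sup\Bigl\{\min_{\pm}Q\Bigl(2^{-j}\sum_{i=1}^{2^j}\pm x_i\Bigr):Q(x_i)\le1\Bigr\}.$$

Grouping the vectors gives $t_{i+j}\le t_it_j$. Averaging over signs in a local norm gives $t_j\le L^22^{j(1/p-1)}$, provided that $k\ge2^j+2^{2^j}$. Choose $j_0=j_0(p,L)$ for which this bound is at most $1/2$, and require $k\ge2^{j_0}+2^{2^{j_0}}$. Then $t_j\le L^22^{-\lfloor j/j_0\rfloor}$ for all $j$.

Let $a$ be an average of $2^j$ vectors with $Q(x_i)\le1$. Choose minimizing signs so that the set $I$ of minus signs has at most $2^{j-1}$ elements. Then

$$a=2^{-j}\sum\pm x_i+2^{1-j}\sum_{i\in I}x_i.$$

After padding with zeros, the last term is an average of $2^{j-1}$ such vectors. By induction, $a=y_0+\dots+y_j$ with $Q(y_i)\le t_i$. Lemma 2.2 gives $Q(a)\le K_0=K_0(p,L)$.

Now let $x=\sum_{i=1}^lz_i$ with $z_i\ne0$ and $\sum Q(z_i)=1$. Take $2^j\ge2l$, and cut each $z_i$ into $\lceil2^{j-1}Q(z_i)\rceil$ equal pieces. This exhibits $x/2$ as an average of the preceding kind, so $Q(x)\le2K_0$. Consequently,

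$$\|x\|_0=\inf\Bigl\{\sum Q(z_i):x=\sum z_i\Bigr\}$$

is a norm with $\|\cdot\|_0\le Q\le2K_0\|\cdot\|_0$.

*Step 2: martingales.* All martingales below take finitely many values and have constant $X_0$. Such a martingale is *dyadic* if it is adapted to a sequence of independent random signs. Consider the inequality

$$\mathbb E\|X_l\|_0^r\le b\Bigl(\|X_0\|_0^r+\sum_{j=1}^l\mathbb E\|dX_j\|_0^r\Bigr). \tag{2.10}$$

If it holds for dyadic martingales of length $l$, there is an even convex $r$-homogeneous function $u$ with

$$\|x\|_0^r\le u(x)\le b\|x\|_0^r,\qquad\Delta_hu(x)\le b\bigl(l^{-1}\|x\|_0^r+\|h\|_0^r\bigr). \tag{2.11}$$

To see this, let $u_j(x)$ be the supremum of $\mathbb E\|x+X_j\|_0^r-b\sum_{i\le j}\mathbb E\|dX_i\|_0^r$ over dyadic martingales with $X_0=0$. For $j\le l$, these functions are even, convex and $r$-homogeneous, and they lie between $\|\cdot\|_0^r$ and $b\|\cdot\|_0^r$. Prefixing a step $\pm h$ gives

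$$\tfrac12\bigl(u_j(x+h)+u_j(x-h)\bigr)\le u_{j+1}(x)+b\|h\|_0^r.$$

Hence $u=l^{-1}\sum_{j=0}^{l-1}u_j$ satisfies (2.11).

Put $b=(2K_0L^2)^2$ and $\beta=2be^{2b}$. Choose an integer $n$ with $n^{1-p/r}\ge2\beta$, and require also that $k\ge2^{n+2}$. For a dyadic martingale of length $n$, one local norm covers all vectors in (2.10). Thus (2.10) and (2.11) hold with $l=n$.

For any mean-zero random vector $H$, Jensen's inequality gives $\mathbb Eu(x-H)\ge u(x)$. Therefore

$$\mathbb Eu(x+H)\le u(x)+2\mathbb E\Delta_Hu(x)\le(1+2b/n)u(x)+2b\,\mathbb E\|H\|_0^r.$$

Iteration proves (2.10), with constant $\beta$, for all martingales of length $n$, dyadic or not. Grouping consecutive steps then proves it with constant $\beta^i$ for length $n^i$.

*Step 3: combining the scales.* Let $u^{(i)}$ be given by (2.11) with $l=n^i$ and constant $\beta^i$. Define a norm by

$$\|x\|^r=\inf\Bigl\{\sum_{i\ge1}2^iu^{(i)}(x_i):x=\sum_{i\ge1}x_i\text{ is a finite sum}\Bigr\}.$$

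Convexity of the $r$th power gives $\|x\|_0^r\le\|x\|^r$, and clearly $\|x\|^r\le2\beta\|x\|_0^r$. Adding $\pm h$ to the $i$th term of an almost optimal decomposition yields

$$\Delta_h\|\cdot\|^r(x)\le(2\beta)^i\bigl(n^{-i}\|x\|^r+\|h\|^r\bigr),\qquad i\ge1.$$

Let $\|x\|=1$ and $0<t=\|h\|\le1$, and choose $i$ with $n^{-i}<t^r\le n^{1-i}$. Then $(2\beta)^{i-1}\le t^{p-r}$, so $\Delta_h\|\cdot\|^r(x)\le4\beta t^p$. By concavity of the power $p/r$, also $\Delta_h\|\cdot\|^p(x)\le4\beta t^p$. This proves (2.1) when $\|h\|\le\|x\|$. In the remaining case, (2.1) holds trivially with constant $4$. $\square$

## 3. Main Results

We begin with the elementary estimate whose optimality is at issue.

**Theorem 3.1.** *Let $E$ be uniformly convex and $p$-uniformly smooth, where $1<p\le2$ and $1/p+1/q=1$. For each $R>0$ there is $K$ such that every product $\theta$ of $m$ resolvents with common solution $x^*$ satisfies*

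$$\|J\theta y-Jy\|^q\le Km^{q-1}\bigl(\phi(x^*,y)-\phi(x^*,\theta y)\bigr) \tag{3.1}$$

*whenever $\|x^*\|,\|y\|\le R$. In particular, $\ell_m\ge cm^{1-q}$ for some $c>0$.*

*Proof.* Put $y_0=y$ and $y_k=T_ky_{k-1}$. By (1.3), $\|y_k\|\le3R$. For $\|x\|,\|z\|\le3R$ and $\|h\|\le1$, Lemma 2.1 gives

$$0\le\phi(x+h,z)=\phi(x+h,x)+\phi(x,z)+2\langle h,Jx-Jz\rangle\le K_1\|h\|^p+\phi(x,z)+2\langle h,Jx-Jz\rangle,$$

where we may take $K_1\ge6R$. Optimizing over $h$ of norm $(\|Jx-Jz\|/K_1)^{q-1}$ gives $\|Jx-Jz\|^q\le K_1^{q-1}\phi(x,z)$. Hence

$$\|Jy_m-Jy_0\|^q\le m^{q-1}\sum_k\|Jy_k-Jy_{k-1}\|^q\le(K_1m)^{q-1}\sum_k\phi(y_k,y_{k-1}),$$

and (1.3) gives (3.1). If $\theta e=-\lambda e$ as in Definition 1.1, then $1\le Km^{q-1}(1-\lambda^2)$. This proves the last assertion. $\square$

**Theorem 3.2.** *Let $1<p<2$ and $1/p+1/q=1$. There are a separable, uniformly convex and $p$-uniformly smooth real Banach space $E_p$ and a number $R\ge1$ with the following properties.*

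(i) *Let $g:E_p\to\mathbb R$ be convex, Gâteaux differentiable and bounded on bounded sets. There is $K$ such that, for all large $m$, some points $x_0,\dots,x_m$ satisfy*

$$R^{-1}\le\|x_k\|\le R,\qquad x_m=-x_0,\qquad\sum_{k=1}^mD_g(x_k,x_{k-1})\le Km^{1-q}. \tag{3.2}$$

(ii) *Give $E_p$ any equivalent admissible norm. There is $K$ such that, for all large $m$, there are a unit vector $e$ and $m$ generalized mixed equilibrium problems on $E_p$, with unique common solution $0$, whose product of resolvents satisfies*

$$\theta(te)=-\lambda te\quad(|t|\le1),\qquad0<1-\lambda\le Km^{1-q}. \tag{3.3}$$

*One can take $F_k=0$, $A_k=0$, $\mu=1$, and $\varphi_k$ equal to twice the distance from a line through $0$.*

*Proof.* We first construct one finite-dimensional space for each $m$. Let $m\ge4$ be so large that

$$s=q-\frac1{\log m}\ge\frac{q+2}2.$$

Then $m^{-s}\le3m^{-q}$, and $r=s/(s-1)$ lies in $(p,2)$. Take $B,d,Y,\xi$ from Lemma 2.4. Apply Lemma 2.5 with $\varepsilon=m^{-s}$, $n>m$, and

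$$\mathcal X=\Bigl\{\delta_1,\ \ \delta_1-\frac1d\sum_i\delta_{a_i},\ \ \delta_1+\delta_{a_1^m},\dots,\delta_1+\delta_{a_d^m}\Bigr\}.$$

Choose an integer $M_0\ge d+1$ with $\Lambda M_0^{1/s-1/2}\le\varepsilon$. Let $k_0=k(p,r,9B)$ be given by Lemma 2.6, and put $M=k_0M_0$. Since free groups are residually finite, $\mathbb F_d$ has a finite quotient $\Gamma$ such that the quotient map is injective on the ball of radius $4nM$. We give $\Gamma$ its word metric and keep the notation $a_i$ for its generators.

Let $S\subset\Gamma$ have at most $M$ points. Join two points of $S$ if their distance is less than $2n$, and call the connected components *clusters*. In each cluster $I$ choose a point $v_I$. For $v\in I$, let $\iota_I(v)\in\mathbb F_d$ be the unique element of length less than $2nM$ representing $v_I^{-1}v$. By the choice of $\Gamma$, the element $\iota_I(v)^{-1}\iota_I(w)$ is the shortest representative of $v^{-1}w$. Thus $\iota_I$ is an isometry, and a change of base point alters it by a left translation.

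For $x\in\mathbb R^\Gamma$, let $x_I$ be the function on $\mathbb F_d$ obtained by transporting $x|_I$ along $\iota_I$ and extending it by zero. Put

$$N_S(x)=\Bigl(\sum_IN(x_I)^s\Bigr)^{1/s}.$$

This is an $s$-Clarkson seminorm with $N_S(x)\le\Lambda\|x\|_s$. If $x$ is supported in $S'\subset S$, then

$$(4B)^{-1}N_{S'}(x)\le N_S(x)\le4B\,N_{S'}(x). \tag{3.4}$$

Indeed, Lemma 2.5(b) splits $N_S(x)^s$ into contributions from the clusters of $S'$. Lemma 2.5(a) compares each contribution with the corresponding term of $N_{S'}(x)^s$.

Let $S(x)$ index the $M_0$ coordinates of $x$ of largest modulus, with ties broken by a fixed ordering. Define the absolutely homogeneous function

$$Q(x)=N_{S(x)}(x)+\varepsilon\|x\|_2.$$

The coordinates outside $S(x)$ have modulus at most $M_0^{-1/2}\|x\|_2$. Consequently,

$$\Lambda\|x1_{\Gamma\setminus S(x)}\|_s\le\varepsilon\|x\|_2. \tag{3.5}$$

Given at most $k_0$ vectors, let $S$ be the union of their sets $S(x)$, so that $|S|\le M$. The norm

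$$|x|_S=\bigl(N_S(x)^s+\varepsilon^s\|x\|_2^s\bigr)^{1/s}$$

is $s$-Clarkson. For each of the given vectors, (3.4) and (3.5) imply

$$|x|_S\le4B\,N_{S(x)}(x)+2\varepsilon\|x\|_2\le4B\,Q(x),$$

$$Q(x)\le4B\bigl(N_S(x)+\varepsilon\|x\|_2\bigr)+\varepsilon\|x\|_2\le9B\,|x|_S.$$

By Lemma 2.6, $\mathbb R^\Gamma$ has a norm equivalent to $Q$ and satisfying (2.1), with constants depending only on $p$. Call this normed space $V_m$.

Let $x\in\mathcal X$, and let $\bar x$ be a left translate of its image in $\mathbb R^\Gamma$. The support of $\bar x$ is contained in $S(\bar x)$ and forms one cluster. The lift of $\bar x$ from this cluster is a translate of $x$. Hence

$$Q(\bar x)\le16B^2(\|x\xi\|+\varepsilon)+2\varepsilon.$$

Also, $Q(\delta_v)\ge1/(8B)$ by (3.4) and Lemma 2.5(d). In view of (2.3), there is $R=R(p)$ such that, in $V_m$, for all $v\in\Gamma$ and all $i$,

$$R^{-1}\le\|\delta_v\|\le R,\qquad\Bigl\|\delta_v-\frac1d\sum_{j=1}^d\delta_{va_j}\Bigr\|\le Rm^{-q},\qquad\|\delta_v+\delta_{va_i^m}\|\le Rm^{-q}. \tag{3.6}$$

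The $\ell_p$-sum of the spaces $V_m$ satisfies (2.1). Let $E_p$ be this sum, renormed by Lemma 2.3. After increasing $R$, (3.6) holds in $E_p$ for all large $m$.

Next we prove (i). The gradient of $g$ is bounded by some $K_g$ on the ball of radius $R$. Choose $v\in\Gamma$ and $i\in\{1,\dots,d\}$ independently and uniformly. Since $va_i$ is also uniform, the values of $g$ cancel on averaging, and

$$\mathbb E\,D_g(\delta_{va_i},\delta_v)=\mathbb E\Bigl\langle\delta_v-\frac1d\sum_j\delta_{va_j},\nabla g(\delta_v)\Bigr\rangle\le K_gRm^{-q}.$$

The pair $(va_i^k,i)$ has the same distribution as $(v,i)$. For some choice of $(v,i)$, the points $x_k=\delta_{va_i^k}$ therefore satisfy

$$\sum_{k=1}^mD_g(x_k,x_{k-1})\le K_gRm^{1-q}.$$

Replace $x_m$ by $-x_0$. By (3.6), this changes the last term by at most $2K_gRm^{-q}$, which proves (i).

Finally we prove (ii). All norms and duality mappings now refer to the given admissible norm. Apply (i) to the square of this norm, and put

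$$e_k=\frac{x_k}{\|x_k\|},\qquad\lambda_k=\langle e_k,Je_{k-1}\rangle\le1.$$

The identity

$$\phi(x_k,x_{k-1})=(\|x_k\|-\|x_{k-1}\|)^2+2\|x_k\|\|x_{k-1}\|(1-\lambda_k)$$

gives $\sum_k(1-\lambda_k)\le Km^{1-q}$. For large $m$, all $\lambda_k$ are positive and $\lambda=\prod_k\lambda_k\ge1-Km^{1-q}$. Since $e_m=-e_0$, strict convexity gives $\lambda<1$.

Let $\varphi_k=2\operatorname{dist}(\cdot,\mathbb Re_k)$, $F_k=0$, $A_k=0$ and $\mu=1$. The solution set of the $k$th problem is $\mathbb Re_k$. For $\|x\|\le1$, put $z=\langle e_k,Jx\rangle e_k$. The functional $Jx-Jz$ annihilates $e_k$ and has norm at most $2$. Thus $\langle y-z,Jx-Jz\rangle\le\varphi_k(y)$ for all $y$, which is (1.2). Hence

$$T_kx=\langle e_k,Jx\rangle e_k,\qquad\|x\|\le1. \tag{3.7}$$

This gives (3.3) with $e=e_0$. The common solutions form a subspace of $\mathbb Re$ fixed by $\theta$, so the only one is $0$. $\square$

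**Corollary 3.3.** *Let $1<p<2$ and $1/p+1/q=1$. The given norm of $E_p$ has $\ell_m\asymp m^{1-q}$, and every equivalent admissible norm has $\ell_m=O(m^{1-q})$. In every such norm, any constants $K_m$ for which (1.5) holds satisfy $K_m\ge cm^{q-1}$ for some $c>0$. In none of these norms can $m^{q-1}$ in (3.1) be replaced by $o(m^{q-1})$.*

*Proof.* The first assertions combine Theorems 3.1 and 3.2. For the others, take $x^*=0$ and $y=e$ from (3.3). Both $\phi(\theta e,e)$ and $\|J\theta e-Je\|$ are at least $1$, whereas $\phi(0,e)-\phi(0,\theta e)\le2Km^{1-q}$. $\square$

*Remark 3.4.* Lebesgue spaces cannot serve as examples. Let $1<t<\infty$ and $\mathcal Ma=\operatorname{sgn}(a)|a|^{t/2}$. We use the classical Stroock–Varopoulos type inequality

$$\tfrac1t|b|^t+\bigl(1-\tfrac1t\bigr)|a|^t-b\operatorname{sgn}(a)|a|^{t-1}\ge c_t(\mathcal Mb-\mathcal Ma)^2.$$

To check it, reduce to $a=1$. The quotient of the left side by $(\mathcal Mb-1)^2$ is positive and has positive limits at $b=1$ and $b=\pm\infty$. Integration gives $1-\langle y,Jx\rangle\ge c_t\|\mathcal My-\mathcal Mx\|_2^2$ for unit vectors of $L^t$.

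Suppose that $\theta e=-\lambda e$ with $\lambda>0$, as in Definition 1.1. Let $e_0=e,e_1,\dots,e_m=-e$ be the normalized intermediate points. By (1.3) with $x^*=0$, and since $\|\mathcal Me_m-\mathcal Me_0\|_2=2$,

$$\lambda\le\prod_k\langle e_k,Je_{k-1}\rangle\le\exp\Bigl(-c_t\sum_k\|\mathcal Me_k-\mathcal Me_{k-1}\|_2^2\Bigr)\le e^{-4c_t/m}.$$

In $E_p$ this argument fails even with an arbitrary metric space in place of $L^2$. Let $g$ be as in Theorem 3.2(i), and suppose that $\operatorname{dist}(\mathcal Mx,\mathcal My)^2\le D_g(x,y)$ on the ball of radius $R$. Then (3.2) gives points $x_0$ with $\|x_0\|\ge R^{-1}$ and $\operatorname{dist}(\mathcal Mx_0,\mathcal M(-x_0))^2\le Km^{2-q}\to0$.

## 4. Applications

In this section $1<p<2$ and $1/p+1/q=1$. We first consider the cyclic resolvent method $x_{n+1}=\theta x_n$.

**Theorem 4.1.** (i) *Let $E$ be uniformly convex and $p$-uniformly smooth, and let $R,\varepsilon>0$. There is $K$ with the following property. For every system of $m$ problems with a common solution of norm at most $R$, and every $\|x_0\|\le R$, the cyclic method has at most $Km^{q-1}$ steps with $\|x_{n+1}-x_n\|\ge\varepsilon$.*

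(ii) *For every equivalent admissible norm on $E_p$ there is $c>0$ with the following property. For all large $m$, some system of $m$ problems with common solution $0$ and some unit vector $x_0$ give $\|x_{n+1}-x_n\|\ge1$ for all $n\le cm^{q-1}$.*

*Proof.* In (i), the iterates have norm at most $3R$. Summing (3.1) gives $\sum_n\|Jx_{n+1}-Jx_n\|^q=O(m^{q-1})$. Since $E$ is uniformly convex, $J^{-1}$ is uniformly continuous on bounded sets, and (i) follows.

For (ii), take $x_0=e$ in (3.3). Then $x_n=(-\lambda)^ne$, so

$$\|x_{n+1}-x_n\|\ge2\lambda^{n+1}\ge2\bigl(1-(n+1)Km^{1-q}\bigr).\qquad\square$$

The hybrid scheme (1.4) meets the same obstruction.

**Theorem 4.2.** *Give $E_p$ any equivalent uniformly convex and uniformly smooth norm. There is $c>0$ such that, for all large $m$, there are a unit vector $x_0$ and a system of $m$ problems on $C=E_p$, with unique common solution $0$, for which the sequence (1.4) satisfies*

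$$\|x_n\|\ge\frac34,\qquad\max_{1\le k\le m}\|x_n-T_kx_n\|\ge\frac12,\qquad\forall n\le cm^{q-1}. \tag{4.1}$$

*Proof.* Apply Theorem 3.2(ii) with $\lfloor m/2\rfloor$ problems, and list them twice in the same order. If $m$ is odd, repeat the last problem once more. The resulting product satisfies $\theta(te)=\lambda^2te$ for $|t|\le1$, with $0<1-\lambda\le Km^{1-q}$. Take $x_0=e$.

If $x_n=te$ with $0<t\le1$, the new constraint in (1.4) is

$$\langle w,Je\rangle\le t',\qquad t'=\frac{1+\lambda^2}2\,t.$$

The generalized projection of $e$ onto this half-space is $t'e$, because $\langle w-t'e,Je-J(t'e)\rangle\le0$ on it. The half-spaces decrease, so induction gives

$$x_n=\Bigl(\frac{1+\lambda^2}2\Bigr)^ne,\qquad\|x_n\|\ge\lambda^n\ge1-nKm^{1-q}.$$

This proves the first inequality in (4.1).

For the second, note that $\|e_k+e_{k-1}\|\ge1+\lambda_k\ge1+\lambda$. Uniform convexity gives $\|e_k-e_{k-1}\|\le2/3$ for all $k$ when $m$ is large. The numbers $\langle e_k,Je\rangle$ pass from $1$ to $-1$, so one of them has modulus at most $1/3$. For that $k$, (3.7) gives $\|x_n-T_kx_n\|\ge\frac23\|x_n\|\ge\frac12$. $\square$

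*Remark 4.3.* As $p\downarrow1$, the exponent $q-1$ tends to infinity. Hence the convergence theorem of [1] cannot be supplemented by an iteration bound polynomial in $m$ whose degree is independent of the space. This remains so if the norm is chosen optimally and the constant may depend on it. The exponent $q-1$ is exact for the reversal loss and for the number of large steps of the cyclic method. For the hybrid scheme, we have proved only the lower bound.
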